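# The Smallest Wasserstein Ambiguity Sets for Additively Privatized Data: Log-Concave, Unimodal, and K-Norm Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from records whose $d$ features are made $\epsilon$-locally differentially private by additive noise and whose $q$ labels are released unchanged. Farokhi constructed a Wasserstein ambiguity set for such data, but its radius does not vanish as the dataset grows. We determine how many records are needed to reach radius $\rho$ when both the center of the set and the noise are chosen optimally. For $\epsilon\le1$, the answer is of order $\epsilon^{-3}\rho^{-(2d+q+3)}$ for log-concave noise, $\epsilon^{-2}\rho^{-(2d+q+1)}$ for unimodal noise, and $\epsilon^{-2}\rho^{-(2d+q)}$ for unrestricted noise. We also solve the three cases with independent noise coordinates. For $K$-norm mechanisms, the best norm has exponent exactly $2d+q+3+1/(d-1)$. Hence, for $d\ge2$, every $K$-norm mechanism is polynomially worse than a simple flat-topped log-concave density. The lower bounds hold for all methods of learning with Lipschitz losses.

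## 1 Introduction

Adding noise to each record is the simplest way to publish a dataset without trusting its recipient. The release keeps the format of the original and can be reused for any task. Its value depends on how accurately an analyst can locate the distribution of the clean data.

Farokhi [1] expressed this accuracy as the radius of a Wasserstein ambiguity set, which gives out-of-sample guarantees through distributionally-robust optimization [2]. That set is centered at the noisy empirical distribution. With Laplace noise on the unit cube, its radius tends to $\sqrt{2(d+q)}\,d/\epsilon$, which exceeds the diameter of the cube when $\epsilon\le1$. Ambiguity sets that take a given noise channel into account appear in [3].

The center can be improved by deconvolution [4]. Wasserstein deconvolution has been analyzed for prescribed noise on the line [5], [6] and for prescribed noise with independent coordinates [7], [8]. Sharp rates are also known when arbitrary private channels are allowed [9]–[12]. Duchi, Jordan, and Wainwright [9] showed that Laplace noise misses the optimal rate for density estimation. Butucea et al. [10] pointed out that other additive noises are not thereby excluded. The literature on optimal additive noise has produced $K$-norm [13], staircase [14], log-concave [15], and non-monotone [16] mechanisms. Its criterion, however, is the size of the noise. To our knowledge, the best noise for deconvolution has not been determined in any of these families.

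In this paper, we optimize over the noise and the estimator together. Table 1 gives the results. Every entry is sharp up to constants in both $\epsilon$ and $\rho$. The Laplace mechanism of [1] attains the upper-left entry.

**Table 1.** Records needed for radius $\rho$ with the best noise in each class.

| Shape of the noise | Independent coordinates | Arbitrary dependence |
|---|---|---|
| Log-concave | $\epsilon^{-3d}\rho^{-(5d+q)}$ | $\epsilon^{-3}\rho^{-(2d+q+3)}$ |
| Unimodal | $\epsilon^{-2d}\rho^{-(3d+q)}$ | $\epsilon^{-2}\rho^{-(2d+q+1)}$ |
| Unrestricted | $\epsilon^{-2d}\rho^{-(2d+q)}$ | $\epsilon^{-2}\rho^{-(2d+q)}$ |

The hardest case is that of $K$-norm mechanisms, the standard multivariate extension of Laplace noise. For $d\ge2$ and fixed $\epsilon$, we show that the best norm needs $\rho^{-s_*+o(1)}$ records, where
$$s_*:=2d+q+3+\frac1{d-1}.$$
The lower bound smooths an arbitrary norm by a log-Laplace transform, as in the entropic barrier [17]. It then uses the covering argument of Ewald, Larman, and Rogers [18] to show that the smoothed density is blind to most frequencies. The matching norm comes from slicing random caps off a Euclidean ball. Our constructions also draw on the classical link between curvature and Fourier decay (see, e.g., [19]).

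## 2 Overview of Wasserstein and Fourier Estimates

Throughout, $d\ge1$, $q\ge0$, $p:=d+q\ge2$, $\Xi:=[0,1]^p$, and $0<\epsilon\le1$. We fix a significance level $\beta\in(0,1/2]$. The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $\widehat f(\omega):=\int e^{i\omega\cdot w}f(w)\,dw$. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d,q,\beta$ and on fixed auxiliary exponents and cutoffs.

By Kantorovich–Rubinstein duality, the Wasserstein distance $\mathfrak W_1(\mathbb P,\mathbb Q)$ is the supremum of $\int f\,d(\mathbb P-\mathbb Q)$ over 1-Lipschitz $f$. For distributions on $\Xi$ and integers $M\ge1$, we have the standard smoothing inequality (cf. [20])
$$\mathfrak W_1(\mathbb P,\mathbb Q)\le\frac CM+\Bigg(\sum_{j\in\mathbb Z^p,\ 0<|j|\le M}\frac{|\widehat{\mathbb P}(\pi j)-\widehat{\mathbb Q}(\pi j)|^2}{|j|^2}\Bigg)^{1/2}.\tag{1}$$
To see this, extend $f$ by reflection to a 2-periodic function, convolve it with a band-limited probability kernel of width $O(1/M)$, and apply Parseval's identity to the gradient.

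On $\mathbb R^m$, let $\Pi_k(v):=(1-|v|^2)^k\mathbf 1_B(v)$. Its transform is given by a Bessel function [21, Ch. IV]. There are constants $c_{m,k}\ne0$ and $\varphi_{m,k}$ such that, as $|\nu|\to\infty$,
$$\widehat\Pi_k(\nu)=c_{m,k}|\nu|^{-(m+1)/2-k}\big(\cos(|\nu|-\varphi_{m,k})+O(1/|\nu|)\big).\tag{2}$$
If $f(v)=H(|v|^2)\mathbf 1_B(v)$, with $H$ smooth on $[0,1]$ and $H(1)=0$, then
$$\widehat f(\nu)=-H'(1)\widehat\Pi_1(\nu)+O\big(\|H\|_{C^{m+4}}(1+|\nu|)^{-(m+5)/2}\big).\tag{3}$$
Indeed, Taylor expansion of $H$ at 1 writes $f$ as a combination of $\Pi_1,\dots,\Pi_{m+3}$ and a compactly supported $C^{m+3}$ function.

A set $E\subset\mathbb R^d$ is *thick* if it fills a fixed positive fraction of every cube of some fixed side. The Logvinenko–Sereda theorem [22] states that $\int|\widehat f|^2\le C\int_E|\widehat f|^2$ for all $f\in L^2$ supported in a given ball. Here $C$ depends only on $d$, the ball, the fraction, and the side.

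We need a weighted form. For $s>d/2$ and complex measures $\mu$ on $[0,1]^d$,
$$\|\mu\|_{-s}^2:=\int\frac{|\widehat\mu(\omega)|^2}{(1+|\omega|)^{2s}}\,d\omega\ \lesssim\ \int_E\frac{|\widehat\mu(\omega)|^2}{(1+|\omega|)^{2s}}\,d\omega .\tag{4}$$
To obtain it, fix a nonzero $\chi\in C_c^\infty$ and define $h$ by $\widehat h=(1+|\cdot|)^{-s}*|\widehat\chi|^2$. Then $h\in L^2$ has compact support and $\widehat h\asymp(1+|\omega|)^{-s}$, so the theorem applies to $\mu*h$. We use (4) for the sets $\{|\omega|\ge C,\ |\cos(|\omega|-\varphi)|\ge1/2\}$ and their dilates by factors at most one. These sets are uniformly thick.

## 3 Smallest Ambiguity Sets with Private Data

### 3.1 Local Differential Privacy

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. from a distribution $\mathbb P$ on $[0,1]^d\times[0,1]^q$. As in [1], the analyst receives $(\tilde x_i,y_i)$, where $\tilde x_i=x_i+w_i$. The noises $w_i$ are i.i.d., independent of the data, and have a known law. Only the features are protected.

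**Definition 1 (Private Noise).** A density $g$ on $\mathbb R^d$ is $\epsilon$-private if, for every $v$ with $\|v\|_\infty\le1$,
$$g(w+v)\le e^\epsilon g(w)\quad\text{for almost every }w.\tag{5}$$

This is exactly $\epsilon$-local differential privacy of $x\mapsto x+w$. Assuming a density loses nothing, because a private noise law is dominated by a multiple of the average of its translates.

We call $g$ *unimodal* if it is unimodal on every line parallel to a coordinate axis. This covers densities with convex superlevel sets as well as products of unimodal densities.

### 3.2 Ambiguity Sets and Expected Risk

**Definition 2 (Sample Complexity).** Let $N(g,\rho)$ be the least $n$ for which some data-dependent center $\mathbb P_n$ satisfies $\mathfrak W_1(\mathbb P_n,\mathbb P)\le\rho$ with probability at least $1-\beta$, for every $\mathbb P$.

Let $N_{\rm learn}(g,\rho)$ be the least $n$ with the following property. For every finite family of 1-Lipschitz losses $\ell(\cdot;\theta)$ on $\Xi$, some rule $\theta_n$ satisfies
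$$\mathbb E^{\mathbb P}\ell(\cdot;\theta_n)\le J^*+2\rho,\qquad J^*:=\min_\theta\mathbb E^{\mathbb P}\ell(\cdot;\theta),$$
with probability at least $1-\beta$, for every $\mathbb P$.

Projecting onto $\Xi$, we may take the center to be supported there. Suppose $\mathfrak W_1(\mathbb P_n,\mathbb P)\le\rho$. Let $\theta_n$ minimize the worst expected loss over the ball of radius $\rho$ around $\mathbb P_n$, with optimal value $J_n$. Duality gives
$$J^*\le\mathbb E^{\mathbb P}\ell(\cdot;\theta_n)\le J_n\le J^*+2\rho .$$
Hence $N_{\rm learn}\le N$. We prove all lower bounds for $N_{\rm learn}$ and all upper bounds for $N$.

### 3.3 Lower Bounds

For $\psi$ supported in $[0,1]^d$, define $I_g(\psi):=\int(\psi*g)^2/g$.

**Proposition 1.** Let $g$ be $\epsilon$-private and let $M\ge1$, $D\ge40$ be integers. Let $\psi_1,\dots,\psi_D$ be real functions on $[0,1]^d$ with zero integral. Assume that:

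1. $\|\sum_ka_k\psi_k\|_2^2\ge\alpha D^{-1}\sum_ka_k^2$ for all real $a_k$;
2. $u_\sigma:=\sum_k\sigma_k\psi_k$ is $M$-Lipschitz and satisfies $|u_\sigma|\le1$, except for at most a fraction $1/(2M^q)$ of the vectors $\sigma\in\{\pm1\}^D$.

Then $N_{\rm learn}(g,c\alpha/M)\gtrsim M^q/\iota$, where $\iota:=D^{-1}\sum_kI_g(\psi_k)$.

*Proof.* Split $[0,1]^q$ into $M^q$ equal cubes. Let $b_l(y)$ be $M$ times the distance from $y$ to the complement of cube $l$. If $q=0$, use the single function $b=1$.

Put $D':=DM^q$. For $\sigma=(\sigma^l)_l\in\{\pm1\}^{D'}$, set $f_\sigma(x,y):=\sum_lb_l(y)u_{\sigma^l}(x)$. Let $S$ consist of those $\sigma$ for which every $u_{\sigma^l}$ obeys the bounds in condition 2. It contains at least half of all sign vectors.

Draw $\sigma$ uniformly from $S$ and let $\mathbb P$ have density $1+f_\sigma$. The losses
$$\ell(\xi;\theta):=\frac{\|f_\theta\|_2^2/2-f_\theta(\xi)}{2M},\qquad\theta\in S,$$
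are 1-Lipschitz, and the excess risk of $\theta$ is $\|f_\theta-f_\sigma\|_2^2/(4M)$. By condition 1, if $c$ is small, excess risk at most $2c\alpha/M$ forces $\theta$ to lie within Hamming distance $D'/4$ of $\sigma$. By Hoeffding's inequality, a Hamming ball of this radius has prior mass at most $2e^{-D'/8}$.

Under the uniform distribution on $\Xi$, a released record $(z,y)$ has density at least $g(z)/e$. The mutual information $\mathcal I$ between $\sigma$ and the data is at most $n$ times the average $\chi^2$-divergence of one released record from this reference law. Averaging over all signs instead of $S$ costs a factor 2 and removes the cross terms. Thus $\mathcal I\le2enD'M^{-q}\iota$.

Fano's inequality for neighborhoods [23] bounds the success probability by $(\mathcal I+\log2)/(D'/8-\log2)$. This must be at least $1/2$, so $n\gtrsim M^q/\iota$. ∎

**Theorem 1.** Let $\rho\le c$. For every $\epsilon$-private $g$ in a class of Table 1, $N_{\rm learn}(g,\rho)$ is at least a constant times the corresponding entry.

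*Proof.* Let $\phi$ be the second derivative of a nonzero function in $C_c^\infty(0,1)$, and put $\psi(x):=c\prod_j\phi(Mx_j)$. Its $M^d$ translates to the cells of the $1/M$-grid satisfy Proposition 1 with $\alpha\asymp1$. By (5), translation changes $I_g$ by at most a factor $e$. We claim that
$$I_g(\psi)\lesssim M^{-2d}\kappa,\qquad\kappa:=\begin{cases}\epsilon^2,&g\text{ arbitrary},\\ \epsilon^2/M,&g\text{ unimodal},\\ \epsilon^3/M^3,&g\text{ log-concave}.\end{cases}\tag{6}$$
In each case we use $I_g(\psi)\le\|(\psi*g)/g\|_\infty\|\psi*g\|_1$.

Since $\int\psi=0$, inequality (5) gives $|\psi*g|\lesssim\epsilon M^{-d}g$. This proves the first case.

Let $g$ be unimodal and let $f$ be its restriction to a line parallel to $e_1$. On almost every such line, $f(t+v)\ge e^{-\epsilon\lceil|v|\rceil}f(t)$ for almost every $(t,v)$. Integrating in $v$ gives $\|f\|_\infty\le\epsilon\int f$. By unimodality, the measure $f'$ has total variation $2\|f\|_\infty$. Hence $\partial_1g$ has total variation at most $2\epsilon$. Moving one derivative from $\psi$ to $g$ gives $\|\psi*g\|_1\lesssim\epsilon M^{-d-1}$.

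Let $g=e^{-V}$ with $V$ convex. Convexity and (5) imply $|\partial_jV|\le\epsilon$ for all $j$, so $|\psi*g|\lesssim\epsilon M^{-d-1}g$. Moreover,
$$\partial_1^2g=(\partial_1V)^2g-g\,\partial_1^2V$$
is a difference of two nonnegative measures. They have equal mass because $\partial_1g$ vanishes at both ends of almost every line. Hence $\partial_1^2g$ has total variation at most $2\epsilon^2$. Moving two derivatives gives $\|\psi*g\|_1\lesssim\epsilon^2M^{-d-2}$. This proves (6).

If $g$ is a product, each factor is $\epsilon$-private and has the same shape, and $I_g(\psi)$ factorizes. Then (6) holds with $\kappa^d$ in place of $\kappa$. Proposition 1 with $M\asymp1/\rho$ gives all six bounds. ∎

### 3.4 Optimal Noise Distributions

The best log-concave and unimodal noises below have oscillating Fourier transforms, so we cannot rely on division by $\widehat g$. The next two propositions avoid it.

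**Proposition 2.** Fix $\varsigma>0$. Suppose that, for each $k\in\mathbb Z^d$ with $|k|\le M$, there is a function $T_k$ such that, for all $x\in[0,1]^d$ and $w\sim g$,
$$|\mathbb ET_k(x+w)-e^{i\pi k\cdot x}|\le M^{-p},\qquad\mathbb E|T_k(x+w)|^2\le v\Big(\frac{1+|k|}M\Big)^{\varsigma}.$$
Then $N(g,C/M)\le\lceil vM^p\rceil$.

*Proof.* For $j=(k,l)$, estimate $\widehat{\mathbb P}(\pi j)$ by the sample average of $T_k(\tilde x)e^{i\pi l\cdot y}$. In the weighted norm of (1), the mean squared error is at most a constant times
$$M^{-p}+\frac v{nM^\varsigma}\sum_{0<|j|\le M}|j|^{\varsigma-2}\lesssim M^{-2}+\frac{vM^{p-2}}n .$$
Let $\mathbb P_n$ be a distribution on $\Xi$ whose coefficients are closest to these estimates in that norm. This at most doubles the error. Now apply (1) and Markov's inequality. ∎

**Proposition 3.** Fix $s>d/2$ and $\gamma\ge0$. Suppose that $g\lesssim\epsilon^d$ and that
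$$\|\mu*g\|_2^2\gtrsim\epsilon^{d+\gamma}\|\mu\|_{-s}^2\tag{7}$$
for every complex measure $\mu$ on $[0,1]^d$ of total mass zero. Then there are $T_k$ with $\mathbb ET_k(x+w)=e^{i\pi k\cdot x}$ and $\mathbb E|T_k(x+w)|^2\lesssim\epsilon^{-\gamma}(1+|k|)^{2s}$ for all $x\in[0,1]^d$. Consequently, $N(g,\rho)\lesssim\epsilon^{-\gamma}\rho^{-(p+2s)}$ for $\rho\le1$.

*Proof.* Write $\mu=\chi\mu$ for a smooth cutoff $\chi$, so that $\widehat\mu=(2\pi)^{-d}\widehat\chi*\widehat\mu$. Cauchy–Schwarz gives $|\widehat\mu(\pi k)|\lesssim(1+|k|)^s\|\mu\|_{-s}$. By (7), the map $\mu*g\mapsto\widehat\mu(\pi k)$ is a bounded functional on a subspace of $L^2$. It is therefore integration against some $T$ with $\|T\|_2^2\lesssim\epsilon^{-d-\gamma}(1+|k|)^{2s}$.

Taking $\mu=\delta_x-\delta_0$ shows that $T_k:=T+1-\mathbb ET(w)$ has the required mean. The second-moment bound follows from $\mathbb E|T(x+w)|^2\le\|g\|_\infty\|T\|_2^2$. Finally, apply Proposition 2 with $\varsigma=2s$. ∎

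**Theorem 2.** Let $\rho\le1$. Each class of Table 1 contains an $\epsilon$-private $g$ for which $N(g,\rho)$ is at most a constant times the corresponding entry. With arbitrary dependence, the log-concave and unimodal entries are attained, for all $\rho$ at once, by
$$g_{\rm flat}(w)\propto\exp\Big(-\big(\epsilon|w|/\sqrt d-1\big)_+\Big),\qquad g_{\rm stair}(w)\propto\exp\Big(-\epsilon\big\lfloor|w|/\sqrt d\big\rfloor\Big).$$

*Proof.* Both densities satisfy (5), and both have maximum of order $\epsilon^d$.

*Log-concave noise.* Let $S$ be smooth on $[0,\infty)$ with $S(r)=e^{1-\sqrt r}$ for $r\ge1/2$. Then
$$e^{-(|w|-1)_+}=S(|w|^2)+\big(1-S(|w|^2)\big)\mathbf 1_B(w).$$
The first term is a Schwartz function. Equation (3) applies to the second with $H'(1)=1/2$. By (2) and rescaling, $|\widehat g_{\rm flat}(\omega)|\gtrsim(\epsilon/|\omega|)^{(d+3)/2}$ on a set that is thick uniformly in $\epsilon$. Plancherel's identity and (4) give (7) with $2s=d+3$ and $\gamma=3$.

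*Unimodal noise.* Put $r:=\sqrt d$. Almost everywhere, $g_{\rm stair}=\sum_{j\ge1}a_j\mathbf 1_{jrB}$ with $a_j\asymp\epsilon^{d+1}e^{-\epsilon j}$. If $\mu$ has mass zero, then $\mu*\mathbf 1_{jrB}$ vanishes unless the distance to the center of the cube lies in $[jr-r/2,\,jr+r/2]$. These functions are therefore orthogonal.

By (2), $|\widehat{\mathbf 1}_{jrB}(\omega)|^2\gtrsim j^{d-1}|\omega|^{-d-1}$ on a set that is thick uniformly in $j$. With $2s=d+1$, inequality (4) yields
$$\|\mu*g_{\rm stair}\|_2^2\gtrsim\sum_ja_j^2j^{d-1}\|\mu\|_{-s}^2\asymp\epsilon^{d+2}\|\mu\|_{-s}^2 .$$
This is (7) with $\gamma=2$.

*Unrestricted noise.* The Rudin–Shapiro signs $\sigma_k$ satisfy $|\sum_{k=0}^{r}\sigma_ke^{ikt}|\lesssim\sqrt{r+1}$ for all $r$ and $t$ [24]. By partial summation, the real function
$$R(t):=cM^{-1/4}\sum_{|k|\le M}\sigma_{|k|}(1+|k|)^{-1/4}e^{i\pi kt}$$
satisfies $|R|\le1$ for small $c$. With the floor taken coordinatewise, set
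$$g(w)\propto\exp\Big(-\frac\epsilon2\big\|\lfloor w/2\rfloor\big\|_\infty\Big)\Big(1+\frac\epsilon8\prod_jR(w_j)\Big).$$
Under the shifts in (5), each of the two factors changes by at most $e^{\epsilon/2}$. Modulo $2\mathbb Z^d$, the noise has density proportional to the second factor. Hence $|\widehat g(\pi k)|\gtrsim\epsilon\,(M(1+|k|))^{-d/4}$ for $|k|\le M$. Apply Proposition 2 to $T_k(z):=e^{i\pi k\cdot z}/\widehat g(\pi k)$, with $v\asymp\epsilon^{-2}M^d$, $\varsigma=d/2$, and $M\asymp1/\rho$.

*Independent coordinates.* Use the one-dimensional constructions with budget $\epsilon/d$ in each coordinate, and multiply their exactly unbiased functions $T_{k_j}$. Proposition 2 applies with $v$ of order $(\epsilon^{-3}M^4)^d$, $(\epsilon^{-2}M^2)^d$, and $(\epsilon^{-2}M)^d$, respectively.

The one-dimensional Laplace density has transform $(1+\omega^2/\epsilon^2)^{-1}$, so it also satisfies (7) with $s=2$ and $\gamma=3$. Thus the Laplace mechanism of [1] attains the upper-left entry. ∎

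**Remark 1 (Additivity Is Free).** The first case of (6) and Proposition 1 use only bounded likelihood ratios. They remain valid when $g(z-x)$ is replaced by the output density of any $\epsilon$-private channel acting on $x$. The lower-right entry is therefore optimal among such channels too. For $q=0$, it agrees with the formal zero-smoothness limit of the rate in [11].

**Remark 2 (Laplace Deconvolution).** For $q=0$, the Laplace rate above is $n^{-1/(5d)}$. The arXiv version of [7] states $n^{-1/(4d+1)}$ up to logarithms, which is faster for $d\ge2$. That argument assumes that $\mathfrak W_1$ is bounded by a constant times its max-sliced version. This comparison fails in general. For the uniform law on a cube with $d\ge3$, empirical measures converge at rate $n^{-1/d}$ in $\mathfrak W_1$ and $n^{-1/2}$ in the max-sliced distance.

## 4 K-Norm Mechanisms

A $K$-norm mechanism [13] has density $g=e^{-V}/Z$, where $V$ is a norm and $Z=d!\operatorname{vol}\{V\le1\}$. It is $\epsilon$-private exactly when $V\le\epsilon\|\cdot\|_\infty$. In particular, $V\le|\cdot|$. In this section $d\ge2$ and $m:=d-1$. No constant depends on $V$.

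### 4.1 A Lower Bound for Every Norm

We first approximate $V$ by a smooth function whose local frequencies fill a set of small volume.

**Proposition 4.** Let $V\le|\cdot|$ be a norm and let $0<\delta\le1/4$. There are a smooth convex function $U$ with $|\nabla U|\le1$ and a smooth field of quadratic forms $A(w)\succeq I$ such that:

1. $(1-2\delta)V-d\delta\log(1/\delta)\le U\le V$;
2. after a linear change of variables that makes $A(w_0)$ the identity, the derivatives at $w_0$ of order $k\ge1$ of $U$, of the scalar function $\partial_1U$, and of $A$ are bounded by $C_k$;
3. the union of the ellipsoids $A(w)^{1/2}B$ over $1/2\le V(w)\le4$ has volume at most $C\delta^{-m}\log(1/\delta)$.

*Proof.* Let $L\subset B$ be the unit ball of the dual norm, and define
$$U(w):=\delta\log\Big(\frac1{\operatorname{vol}L}\int_Le^{w\cdot y/\delta}\,dy\Big).$$
Let $Y_w$ have density proportional to $e^{w\cdot y/\delta}$ on $L$. Its mean is $c_w=\nabla U(w)$. With $\Sigma_w$ its covariance, put $A(w):=I+\delta^{-2}\Sigma_w=I+\nabla^2U(w)/\delta$.

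We use two standard facts about a log-concave vector with mean zero and identity covariance [25, Sec. 5]. Its moments of order $k$ are bounded in terms of $k$ and $d$. Also, its support contains $B/e$, because every one-dimensional marginal has density at most 1 and mass at least $1/e$ on each side of zero.

*Statement 1.* The upper bound is immediate. Choose $y^*\in L$ with $w\cdot y^*=V(w)$. Restricting the integral to $(1-\delta)y^*+\delta L$ gives the lower bound.

*Statement 2.* The vector $\tilde Y:=A(w_0)^{-1/2}Y_{w_0}/\delta$ is log-concave with covariance at most $I$, so its centered moments are bounded. In the new variables, the gradient of $U$ has length at most 1. The higher derivatives of $U/\delta$, and the derivatives of $A$, are cumulants of $\tilde Y$ of order at least two. The derivatives of $\partial_1U$ are joint cumulants of $\tilde Y$ with the bounded variable $e_1\cdot Y_{w_0}$. All of these are bounded.

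*Statement 3.* We use Macbeath regions, following [18]. Put $L':=L+\delta B$ and $\mathcal M(c):=(L'-c)\cap(c-L')$. The second fact gives
$$\mathcal M(c_w)\supset\Sigma_w^{1/2}B/e+\delta B\supset(\delta/e)A(w)^{1/2}B.\tag{8}$$

Let $1/2\le V(w)\le4$. Convexity and $U(0)=0$ give $w\cdot c_w\ge U(w)$. Since $|w|\ge1/2$, statement 1 places $c_w$ within $\delta':=C\delta\log(1/\delta)$ of a supporting hyperplane of $L'$. The set $c_w+\mathcal M(c_w)\subset L'$ is symmetric about $c_w$, so it lies within $2\delta'$ of that hyperplane. All these sets therefore lie in the inner boundary layer of $L'$ of thickness $2\delta'$. This layer has volume $O(\delta')$, because $L'\subset2B$ is convex.

If $z\in c+\mathcal M(c)/2$, then
$$\tfrac12\mathcal M(c)\subset\mathcal M(z)\subset\tfrac32\mathcal M(c).$$
The first inclusion follows from convexity of $\mathcal M(c)$. The second follows from $3c-2z\in L'$ and the identity $c\pm\frac23v=\frac23(z\pm v)+\frac13(3c-2z)$.

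Choose a maximal disjoint family $c_i+\mathcal M(c_i)/2$ among the sets $c_w+\mathcal M(c_w)/2$. It is finite by (8), and its total volume is $O(\delta')$. By maximality and the two inclusions, each $\mathcal M(c_w)$ lies in some $3\mathcal M(c_i)$. Hence $\bigcup_w\mathcal M(c_w)$ has volume $O(\delta')$. Statement 3 follows from (8). ∎

Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ near $[1/4,3/4]^d$. For $\omega\in\Omega_0:=4\pi\{M+1,\dots,2M\}^d$, define
$$\psi_\omega(x):=\omega_1^{-1}\partial_1\big(\chi(x)\sin(\omega\cdot x)\big).$$
Below, $\lessapprox$ hides a factor $C(\log M)^C$.

**Proposition 5.** Let $0<\tau<1$ and $M\ge M_0(d,\tau)$. For every private $K$-norm density $g$, there is $\Omega\subset\Omega_0$ with at least $M^d/2$ elements such that
$$\sum_{\omega\in\Omega}I_g(\psi_\omega)\lessapprox M^{-3-1/m+d\tau}.$$

*Proof.* Choose a smooth $\phi\ge0$, supported in $[1/2,2]$, with $\sum_{t\in2^{\mathbb Z}}\phi(s/t)=1$ for $s>0$. Put $F_t(s):=e^{-ts}\phi(s)$ and $G_t:=F_t(V)\,\partial_1V$. Homogeneity of $V$ gives
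$$\partial_1g(w)=-Z^{-1}\sum_{t\in2^{\mathbb Z}}G_t(w/t).$$
Let $\mathcal T$ be the set of dyadic $t\in[M^{\tau-1},\log^2M]$. It has $O(\log M)$ elements. For $t\in\mathcal T$, apply Proposition 4 with
$$\delta_t:=(M^{1-\tau/2}t)^{-d/m}\le M^{-\tau/2}$$
to obtain $U_t$ and $A_t$. Define
$$\tilde G_t:=F_t(U_t)\,\partial_1U_t,\qquad f(w):=-Z^{-1}\sum_{t\in\mathcal T}\tilde G_t(w/t),\qquad r:=\partial_1g-f.$$
For large $M$, both $G_t$ and $\tilde G_t$ are supported in $\{1/2\le V\le4\}$. This set has volume $O(Z)$.

*Step 1: the remainder is small.* We show that
$$\int r^2/g\lessapprox M^{-d/m+d\tau}.\tag{9}$$
For $w\sim g$, the variable $V(w)$ has the Gamma distribution with shape $d$. The scales outside $\mathcal T$ therefore contribute at most
$$\Pr\{V\le2M^{\tau-1}\}+\Pr\{V\ge\tfrac12\log^2M\}\lesssim M^{d\tau-d}.$$

For $t\in\mathcal T$, put $u:=V-U_t$, so that $0\le u\lessapprox\delta_t$ on $\{V\le4\}$. We have
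$$G_t-\tilde G_t=F_t(V)\,\partial_1u+\big(F_t(V)-F_t(U_t)\big)\partial_1U_t .$$
The second term has absolute value $\lessapprox\delta_te^{-tV}$. For the first, let $\zeta:=F_t(V)^2e^{tV}$, so that $|\partial_1\zeta|\lessapprox1$. On each line parallel to $e_1$, integration by parts gives
$$\int\zeta(u')^2=-\int u\zeta'u'-\int u\zeta\,du'\le3\Big(\sup_{V\le4}u\Big)\int|\zeta'|.$$
Here we used $|u'|\le2$, the convexity bound $-du'\le dU_t'$, and $\int\zeta\,dU_t'\le\int|\zeta'|$.

The squared error at scale $t$, in the norm of (9), is therefore
$$\frac{t^d}Z\int(G_t-\tilde G_t)^2e^{tV}\lessapprox t^d\delta_t=t^{d-d/m}M^{-(1-\tau/2)d/m}.$$
Since $d-d/m\ge0$ and $t\le\log^2M$, the triangle inequality over $\mathcal T$ proves (9).

*Step 2: the smooth part misses most frequencies.* Put $\lambda:=M^{\tau/4}$. Discard $\omega\in\Omega_0$ if $t\omega\in\lambda A_t(w)^{1/2}B$ for some $t\in\mathcal T$ and some $w$ with $1/2\le V(w)\le4$. Since $A_t\succeq I$ and $t\le\lambda$, the unit ball around such an $\omega$ lies in $(2\lambda/t)A_t(w)^{1/2}B$. These unit balls are disjoint. By statement 3 of Proposition 4, their number is
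$$\lessapprox\sum_{t\in\mathcal T}(\lambda/t)^d\delta_t^{-m}\lessapprox M^{d-d\tau/4}.$$
Let $\Omega$ consist of the remaining frequencies. It has at least $M^d/2$ elements for large $M$.

Fix $\omega\in\Omega$, $t\in\mathcal T$, and $z\in\mathbb R^d$, and put $\nu:=t\omega$. Up to a phase, the convolution of $\chi(x)e^{i\omega\cdot x}$ with $\tilde G_t(\cdot/t)$ at $z$ equals
$$t^d\int a(w)e^{-i\nu\cdot w}\,dw,\qquad a(w):=\chi(z-tw)\tilde G_t(w).$$
The vector field $X:=A_t^{-1}\nu/(\nu^\top A_t^{-1}\nu)$ satisfies $\nu\cdot X=1$. Integrating by parts $k$ times replaces $a$ by $\mathcal D^ka$, where $\mathcal Da:=-i\operatorname{div}(aX)$.

The operator $\mathcal D$ is invariant under linear changes of variables. We may thus evaluate $\mathcal D^ka$ at $w_0\in\operatorname{supp}a$ in the variables of statement 2. There $\nu$ has length greater than $\lambda$, so $X$ and each of its derivatives at $w_0$ are $O(1/\lambda)$. The derivatives of $a$ of order $j$ are $O((1+t)^je^{-tV(w_0)})$, where $A_t\succeq I$ controls the cutoff factor. Hence
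$$|\mathcal D^ka(w_0)|\le C_k(\lambda^{-1}\log^2M)^ke^{-tV(w_0)}.$$
The support of $a$ has volume at most $t^{-d}$, and $tV(w_0)\ge V(z)-1$ on it. Taking $k$ large, summing over $\mathcal T$, and taking imaginary parts gives
$$\big|\big(\chi\sin(\omega\cdot{})\big)*f\big|\le M^{-2d}g.\tag{10}$$

*Step 3: summation over frequencies.* We have $\psi_\omega*g=\omega_1^{-1}(\chi\sin(\omega\cdot{}))*(f+r)$. Bessel's inequality on $[0,1]^d$ gives
$$\sum_{\omega\in\Omega}\big|\big(\chi\sin(\omega\cdot{})\big)*r(z)\big|^2\le\int_{[0,1]^d}r(z-x)^2\,dx .$$
Divide by $g(z)\ge g(z-x)/e$ and integrate in $z$. The claim follows from (9), (10), $\omega_1\ge M$, and $d/m=1+1/m$. ∎

**Theorem 3.** For every $\eta>0$ there is $\rho_0>0$ such that $N_{\rm learn}(g,\rho)\ge\rho^{-s_*+\eta}$ for all $\rho\le\rho_0$ and all $\epsilon$-private $K$-norm densities $g$.

*Proof.* Take $\Omega$ from Proposition 5 and let $D\asymp M^d$ be its size. Apply Proposition 1 to the functions $\psi_\omega/(C\sqrt{D\log M})$, which have zero integral.

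On $[1/4,3/4]^d$, the $\psi_\omega$ equal the orthogonal functions $\cos(\omega\cdot x)$. Thus condition 1 holds with $\alpha\asymp1/\log M$. The derivatives of $\psi_\omega$ of order $j$ are $O(M^j)$. Hoeffding's inequality and a union bound over a grid of mesh $M^{-d-1}$ therefore give condition 2 for large $C$.

Proposition 5 gives $\iota\lessapprox M^{-2d-3-1/m+d\tau}$. Hence $M^{s_*-d\tau}\lessapprox N_{\rm learn}(g,c/(M\log M))$. Take $\tau<\min\{1,\eta/d\}$. ∎

### 4.2 A Norm Attaining the Exponent

We slice about $M$ caps of radius $M^{-1/m}$ off the Euclidean ball. The rim of each cap reveals a thin sheet of frequencies, and these sheets come close to every frequency up to $M$.

**Proposition 6.** Let $d\ge3$ and $0<\tau<1/4$, and put $b:=M^{-(d+3+1/m)/2}$. For all large $M$, there is a norm $V$ with $|\cdot|\le V\le2|\cdot|$ such that every ball of radius $M^\tau$ centered in $MB$ contains a point where $|\widehat{e^{-V}}|\ge cb$.

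*Proof.* Put $a:=M^{-1/m}$ and $R:=M^{\tau/(2d)}$. Then $aR\to0$ and $R^d/M\le a$. Given a unit vector $u$, write $w=su+w'$ and $\omega=(\omega\cdot u)u+\omega'$ with $w',\omega'\perp u$. Define
$$\Gamma_u:=\{|w'|\le a|s|\},\qquad G_u(w):=\big(e^{-|w|}-e^{-\sqrt{1+a^2}\,|s|}\big)\mathbf 1_{\Gamma_u}(w).$$

Take a Poisson process on the unit sphere with intensity $M$ times surface measure. Call a point $u$ *isolated* if no other point is within angle $2a$ of $\pm u$. Include each isolated point in a set $\mathcal U$ according to an independent fair coin, and put
$$V(w):=\max\Big\{|w|,\ \sqrt{1+a^2}\,\max_{u\in\mathcal U}|u\cdot w|\Big\}.$$
The cones $\Gamma_u$, $u\in\mathcal U$, meet only at the origin. Therefore $e^{-V}=e^{-|w|}-\sum_{u\in\mathcal U}G_u$.

*Step 1: one cap.* Fix a nonzero smooth $\phi\ge0$ supported in $[1,2]$. Fix also a smooth radial $\chi_0$ on $\mathbb R^m$, supported in $B$ and equal to 1 on $B/2$. Define the window $\chi_u(w):=\phi(s)\chi_0(Rw')$. For large $M$, $\chi_uG_u=\phi(s)G_u$.

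For $s\in[1,2]$ and $w'=asv$, we have $G_u=a^2H_s(|v|^2)\mathbf 1_B(v)$, where
$$H_s(r):=a^{-2}\big(e^{-s\sqrt{1+a^2r}}-e^{-s\sqrt{1+a^2}}\big)=\tfrac12se^{-s}(1-r)+O(a^2).$$
The error is uniform in $C^{m+4}[0,1]$ and vanishes at $r=1$. Put $\nu:=a|\omega'|$ and $\gamma:=\omega\cdot u+\nu$. Applying (2) and (3) to the error gives
$$\widehat{\chi_uG_u}(\omega)=a^{m+2}\Big(Q(\nu,\gamma)+O\big(a^2(1+\nu)^{-(m+3)/2}\big)\Big),$$
where, viewing $\widehat\Pi_1$ as a function of the radius,
$$Q(\nu,\gamma):=\frac12\int\phi(s)s^{m+1}e^{-s}e^{i(\gamma-\nu)s}\,\widehat\Pi_1(s\nu)\,ds .$$

We claim that $\max_{|\gamma|\le1}|Q(\nu,\gamma)|\gtrsim(1+\nu)^{-(m+3)/2}$. For large $\nu$, take $\gamma=0$ and use (2) together with
$$2e^{-i\nu s}\cos(\nu s-\varphi)=e^{-i\varphi}+e^{i\varphi-2i\nu s}.$$
The first term gives a nonzero constant, and the integral of the second tends to zero. For bounded $\nu$, the function $Q(\nu,\cdot)$ is entire and not identically zero. The maximum is therefore positive, and it is continuous in $\nu$. This proves the claim.

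Now let $0<|\omega|\le2M$. As a function of $u$, $\gamma$ is $O(M)$-Lipschitz and vanishes on the $(m-1)$-sphere
$$S_\omega:=\{u:|u|=1,\ u\cdot\omega=-a|\omega|/\sqrt{1+a^2}\}.$$
Call $u$ *aligned* if it is within $R^d/M$ of $S_\omega$. Moving $\omega$ along $u$ changes $\gamma$ but not $\nu$. Hence, for each aligned $u$, there is $\omega_u$ with
$$|\omega_u-\omega|\lesssim R^d,\qquad|\widehat{\chi_uG_u}(\omega_u)|\ge2c_0\,a^{m+2}(aM)^{-(m+3)/2}=2c_0b,\tag{11}$$
for a constant $c_0>0$.

*Step 2: many separated aligned caps.* Choose $J\asymp R$ points $z_j\in S_\omega$ whose lines make mutual angles at least $10/R$. Within $1/R$ of each $z_j$, choose $\gtrsim(Ra)^{-(m-1)}$ sites on $S_\omega$ at mutual angles at least $10a$.

The aligned directions within angle $a$ of a site have area $\gtrsim a^{m-1}R^d/M$. Consider the event that this region contains one Poisson point and that no other point lies within $3a$ of the site or its antipode. Since $Ma^m=1$, it has probability $\gtrsim a^{m-1}R^d$. These events are independent for different sites. Therefore, except with probability $Je^{-cR^2}$, every $z_j$ has an isolated aligned point $u_j$ within angle $2/R$.

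*Step 3: avoiding cancellation.* Condition on the process and on all coins except those of $u_1,\dots,u_J$. The support of $\chi_{u_j}$ lies within angle $1/R$ of $u_j$, so it misses $\Gamma_{u_i}$ for $i\ne j$. Hence $\widehat{\chi_{u_j}e^{-V}}(\omega_{u_j})$ depends only on coin $j$. By (11), its two possible values differ by at least $2c_0b$. The probability that all $J$ values have modulus below $c_0b$ is thus at most $2^{-J}$.

Take a union bound over the nonzero $\omega\in\mathbb Z^d\cap2MB$. We obtain one norm $V$ such that each of these $\omega$ admits an aligned $u$ with $|\widehat{\chi_ue^{-V}}(\omega_u)|\ge c_0b$.

Finally, $\widehat{\chi_ue^{-V}}=(2\pi)^{-d}\widehat\chi_u*\widehat{e^{-V}}$. We have $\|\widehat\chi_u\|_1\lesssim1$ and $\|\widehat{e^{-V}}\|_\infty\lesssim1$. The integral of $|\widehat\chi_u|$ outside $R^2B$ decays faster than any power of $M$. Thus $|\widehat{e^{-V}}|\ge cb$ at some point within $R^2$ of $\omega_u$. Since $R^d=o(M^\tau)$, the proposition follows. ∎

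**Theorem 4.** Fix $\epsilon\in(0,1]$ and $\eta>0$. For all sufficiently small $\rho$, some $\epsilon$-private $K$-norm density satisfies $N(g,\rho)\le\rho^{-s_*-\eta}$.

*Proof.* For $d=2$, take $V(w)=\epsilon|w|/\sqrt2$. Then $\widehat g(\omega)=(1+2|\omega|^2/\epsilon^2)^{-3/2}$. Proposition 3 with $s=3$ and $\gamma=4$ gives the exponent $p+6=s_*$.

For $d\ge3$, take $V$ from Proposition 6 and let $g(w)\propto\exp(-M^{-3\tau}V(w))$. This density is $\epsilon$-private for large $M$. Every ball of radius $M^{-2\tau}$ centered in $M^{1-3\tau}B$ contains a point where $|\widehat g|\gtrsim b$.

Put $M':=\lfloor M^{1-4\tau}\rfloor$ and $r:=\lceil p/\tau\rceil$, and let $|k|\le M'$. For each $\alpha\in\{0,\dots,r\}^d$, choose such a point $\omega_\alpha$ within $M^{-2\tau}$ of $\pi k+M^{-\tau}\alpha$. After centering at $\pi k$ and dilating by $M^\tau$, these nodes are within $M^{-\tau}$ of the grid $\{0,\dots,r\}^d$.

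On that grid, the interpolation matrix for polynomials of degree at most $r$ in each variable is invertible. Hence, for large $M$, there are bounded weights $c_\alpha$ with $\sum_\alpha c_\alpha P(\omega_\alpha)=P(\pi k)$ for every such polynomial $P$. Define
$$T_k(z):=\sum_\alpha c_\alpha\,e^{i\omega_\alpha\cdot z}/\widehat g(\omega_\alpha).$$
By Taylor's formula, the bias of $T_k$ on $[0,1]^d$ is $O(M^{-\tau(r+1)})$, which is at most $M^{-p}$ for large $M$. Also, $|T_k|\lesssim1/b$.

Proposition 2, at resolution $M'$ with $\varsigma=\tau$ and $v\asymp b^{-2}M^\tau$, gives $N(g,C/M')\lesssim M^{s_*+\tau}$. Take $\tau$ small. ∎

**Remark 3 (Scope).** The lower bounds allow the noise to depend on $\rho$. Among our constructions, only the unrestricted noise and the sliced-ball norm use this freedom. The bounds on $N_{\rm learn}$ concern the hardest Lipschitz loss family. A particular model, such as least squares, can be easier.

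## 5 Comparison of the Mechanisms

For fixed $\epsilon$, Theorems 1–4 show that the smallest valid radius is $n^{-1/s+o(1)}$, where $s$ depends on the noise. Table 2 evaluates $s$ for a scalar label.

**Table 2.** The exponent $s$ for $q=1$. Smaller is better.

| Noise | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|
| Independent Laplace | $11$ | $16$ | $51$ |
| Best $K$-norm | $9$ | $10\frac12$ | $24\frac19$ |
| Flat-topped (best log-concave) | $8$ | $10$ | $24$ |
| Radial staircase (best unimodal) | $6$ | $8$ | $22$ |
| Best additive | $5$ | $7$ | $21$ |

The exponent of the Laplace mechanism exceeds the optimum by $3d$. The flat-topped density, which is the Euclidean $K$-norm density with its peak cut off, reduces the excess to 3 in every dimension.

## 6 Conclusions

We determined how far the ambiguity set of [1] can be shrunk by choosing its center and the privacy noise together. For unrestricted, unimodal, and log-concave noise, with or without independent coordinates, the bounds match up to constants in both radius and privacy budget. For $K$-norm mechanisms, we found the exact exponent, which exceeds the log-concave optimum by $1/(d-1)$. The subpolynomial factors and the dependence on $\epsilon$ in that case remain open. Large budgets and approximate privacy were not treated.
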